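\documentclass[10pt,a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bX}{{\bf X}}\newcommand{\bY}{{\bf Y}}
\newcommand{\bV}{{\bf V}}\newcommand{\bF}{{\bf F}}
\newcommand{\bx}{{\bf x}}\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}\newcommand{\bc}{{\bf c}}
\newcommand{\ba}{{\bf a}}\newcommand{\bt}{{\bf t}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\cC}{{\cal C}}\newcommand{\cG}{{\cal G}}
\newcommand{\pb}{\bar p}
\begin{document}

\title{The Zero-Rate Reliability of Interactive Secret Key
Generation for Low-Noise Binary Symmetric Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Narayan showed how a linear code for the binary symmetric
channel yields a perfectly secret, exactly uniform key for two
terminals whose uniform bits differ with probability $p$. The keys
disagree exactly as often as the code errs. We ask how large the
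exponent of the disagreement probability can be made by interactive,
locally randomized protocols, as the key rate tends to zero. For
$0<p\le 1/50$, the answer is exactly
$\frac{1-p}{2}\log\frac{1-p}{p}$. If exponentially small leakage is
tolerated, the same value is optimal for $0<p\le 0.227$. For every
$0<p<1/2$ it is an upper bound, and two messages already give a
perfect key whose zero-rate exponent exceeds the sphere-packing
exponent. That is more than twice what any channel code provides.
\end{abstract}

\section{Introduction}
Terminals that observe correlated sequences can, by talking in public,
agree on a secret key (SK) about which a listener learns almost
nothing \cite{Mau93,AhlCsi93,CsiNar04}. Ye and Narayan \cite{YeNar05}
constructed such keys for four binary source models. In the first,
on which the others are built, two terminals observe uniform $n$-bit
strings that differ in each position independently with probability
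$p$, $0<p<\frac12$. Terminal 1 sends the syndrome of its string under
a linear code, as in Wyner's scheme \cite{Wyn74} for Slepian-Wolf (SW)
compression. The key is the column of the standard array in which that
string lies.

This key is {\it perfect}: it is exactly uniform and independent of
the communication. Its only defect is the probability of disagreement,
which equals the error probability of the code on the binary symmetric
channel BSC($p$). Accordingly, it is remarked in \cite{YeNar05} that a
better code gives a better key.

We ask how much better the key can be when arbitrary interaction is
allowed. Let $E(0)$ be the limit of the best disagreement exponent of
a perfect key as its rate decreases to zero, and put
\[
\lambda=\log\frac{1-p}{p},\qquad
E_{sp}=\frac12\log\frac1{4p(1-p)}.
\]
In this limit the best channel codes have exponent $E_{sp}/2$
\cite{SGB67}. The sphere-packing exponent $E_{sp}$ bounds all
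fixed-length codes of positive rate, even with noiseless feedback
\cite{Dob62}. We prove the following.

\noindent (i) For every $0<p<\frac12$,
\begin{equation}\label{all}
E_{sp}<E(0)\le\lambda\min\Big\{\frac{1-p}2,\ 1-2p\Big\}.
\end{equation}

\noindent (ii) For $0<p\le\frac1{50}$,
\begin{equation}\label{exact}
E(0)=\frac{1-p}{2}\log\frac{1-p}{p}.
\end{equation}
At $p=\frac1{50}$ this is $2.75$, against $0.92$ for channel codes and
$E_{sp}=1.84$. If secrecy and uniformity need only hold up to an
exponentially small error, the same value is optimal whenever
$p+h_b(p)<1$, where $h_b$ is the binary entropy function.

Two ideas explain these results. First, when the noise is atypical the
terminals can fall back on a {\it publicly known} key value. This need
not violate perfect secrecy, because runs with typical noise can
imitate the transcript of the atypical run, once for each of the other
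key values. Second, a terminal that has decoded the noise can restrict
the competing key values to strings that agree on the noisy positions.
This attains a Plotkin-type bound valid for every protocol.

Achievable reliability and secrecy exponents for one-way protocols
were obtained in \cite{ChoDraSay,ChoTanDra}. Hayashi, Tyagi and
Watanabe \cite{HTW} used interaction to attain the optimal
second-order key length at fixed error probability, matching the
converse of \cite{TyaWat15}. The survey \cite{STW} lists the
characterization of exponents for SK agreement as open. To our
knowledge, (\ref{exact}) is the first exact low-rate exponent for this
source under unrestricted interaction.

We do not determine $E(0)$ for $p>\frac1{50}$, nor the exponent at any
fixed positive rate. No claim of computational efficiency is made.

\section{Preliminaries}
Terminals 1 and 2 observe $\bX_1$ and $\bX_2$ in $\{0,1\}^n$. Here
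$\bX_2$ is uniform, $\bX_1=\bX_2\oplus\bV$, and $\bV$ is an i.i.d.\
Bernoulli($p$) sequence independent of $\bX_2$. Then $\bV$ is also
independent of $\bX_1$. Logarithms are to base 2, $\pb=1-p$, and
$|\cdot|$ applied to a vector is its Hamming weight. Thus
\[
P(\bv):=\Pr(\bV=\bv)=\pb^{\,n}2^{-\lambda|\bv|}.
\]
The divergence of Bernoulli($\delta$) from Bernoulli($p$) is
\begin{equation}\label{div}
\begin{split}
D(\delta)&=\lambda(\delta-p)-h_b(\delta)+h_b(p)\\
&=\lambda\delta-h_b(\delta)-\log\pb ,
\end{split}
\end{equation}
and $E_{sp}=D(\frac12)$. We use freely that
$\Pr(|\bV|\ge\delta n)\le2^{-nD(\delta)}$ for $\delta\ge p$, and that
a ball of radius $\delta n\le n/2$ has at most $2^{nh_b(\delta)}$
points.

In a protocol, the terminals use independent local randomness and
exchange finitely many public messages, in any number of rounds. Let
$\bF$ be the transcript. Terminal $i$ then computes
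$K_i\in\{1,\dots,M\}$. Multiplying the conditional probabilities of
the successive messages and outputs gives the usual factorization
\begin{multline}\label{rect}
\Pr(\bF=f,K_1=i,K_2=j\mid \bX_1=\bx,\bX_2=\by)\\
=a_{fi}(\bx)\,b_{fj}(\by).
\end{multline}

{\bf Definition 1}: Let $R>0$ and $M=2^{\lceil nR\rceil}$. A sequence
of protocols generates

$\bullet$ a {\it perfect} SK if $I(K_1\wedge\bF)=0$ and
$H(K_1)=\log M$;

$\bullet$ a {\it strong} SK if $\log M-H(K_1|\bF)$ vanishes
exponentially in $n$.

\noindent Let $E(R)$, respectively $E_s(R)$, be the supremum of
$\liminf_n-\frac1n\log\Pr(K_1\ne K_2)$ over perfect, respectively
strong, SKs. Both functions are nonincreasing, since key bits can be
discarded. Their limits as $R\downarrow0$ are denoted by $E(0)$ and
$E_s(0)$.

{\bf Lemma 1} \cite{SGB67}: The best error exponent of block codes of
rate $R$ for the BSC($p$) tends to $E_{sp}/2$ as $R\downarrow0$.

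This also limits all perfect SKs for which only terminal 1 speaks.
Indeed, given $\bF$, the key $K_1$ is then a uniform message, $\bX_1$
is a randomized encoding of it, and $\bX_2$ is the channel output.

Call an event $\cG$ {\it good} if $K_1=K_2$ on $\cG$ and, for every
$f$, the probability $\Pr(\cG,\bF=f,K_1=i)$ does not depend on $i$.
The next lemma is the coupling argument of \cite[Sec.~II]{HTW}.

{\bf Lemma 2}: If $\cG$ is good, terminal 1 can modify $K_1$ locally
so that the SK is perfect and $\Pr(K_1\ne K_2)\le2\Pr(\cG^c)$.

A {\it shell} is a nonempty set consisting of all vectors that have a
prescribed joint type with three given vectors. There are $2^{O(n)}$
shells. We need a linear code that meets all of them evenly.

{\bf Lemma 3}: Fix $0<\omega<\frac12$. For all large $n$ there is a
linear code $\cC$ of dimension $n[1-h_b(\omega)]-o(n)$ with the
following properties.

(a) For $j\ge1$, fewer than $2^{-nh_b(\omega)}\binom nj$ codewords
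have weight $j$. In particular, the minimum distance exceeds
$\omega n$.

(b) For each coset $Z$ of $\cC$ there is a subcode $\cC_Z$ of
codimension at most $\sqrt n$ such that the vectors of weight at most
$\omega n$ in $Z$ lie in distinct cosets of $\cC_Z$.

(c) Let $Z'$ be any coset in $\{0,1\}^n$ of any subcode of codimension
at most $\sqrt n$. Let $A$ be a shell and $N=2^{-nh_b(\omega)}|A|$.
Then $Z'$ has at most $2^{o(n)}(1+N)$ points in $A$, and at least
$\lfloor2^{-o(n)}N\rfloor$ points within distance $\ell=o(n)$ of $A$.

All the $o(n)$ terms are uniform in the cosets and shells.

By (a), if $\phi\ge0$ depends only on the weight, then
\begin{equation}\label{avg}
\sum_{\bc\in\cC\setminus\{\bo\}}\phi(\bc)\le
2^{-nh_b(\omega)}\sum_{\bc\in\{0,1\}^n}\phi(\bc).
\end{equation}

Given $\omega$ and $\eta>0$ with $\omega+\eta<\frac12$, call a vector
{\it light} if its weight is at most $(p+\eta)n$, and {\it heavy} if
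its weight is at least $(1-\omega-\eta)n$. Apply (c) to the vectors of
weight $\lfloor(1-\omega-\eta/2)n\rfloor$. It follows that each $Z'$
in (c) contains at least $2M$ heavy vectors for large $n$, provided
\begin{equation}\label{heavy}
R<h_b(\omega+\eta/2)-h_b(\omega).
\end{equation}

\section{Main Results}
We first state the converse, and then give three constructions. The
last combines the ideas of the first two. All proofs are in
Section~IV.

{\bf Theorem 1}: For $0<p<\frac12$ and $R>0$, every sequence of
protocols with $\log M-H(K_1|\bF)=o(n)$ satisfies
\[
\limsup_n-\frac1n\log\Pr(K_1\ne K_2)\le
\lambda\min\Big\{\frac{\pb}2,\ 1-2p\Big\}.
\]
In particular, the right side bounds $E(R)$ and $E_s(R)$.

{\it Remark}: The value $\lambda(1-2p)$ is Burnashev's zero-rate
exponent for variable-length codes with feedback \cite{Bur76}. For
$p<\frac13$ the other term is smaller.

In each construction, $\cC$ is the code of Lemma 3. The transcript
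determines an ordered set of $M$ {\it labels}. Each terminal selects a
label, and its key is the position of that label in the set (or $1$,
if it is not in the set).

\medskip
\noindent{\bf CONSTRUCTION 1:} {\it Let $p<\omega<\frac12$, and let
$\eta>0$ satisfy $p+\eta<\omega-\eta$ and $\omega+\eta<\frac12$. The
terminals seek a perfect SK using one message each.}

\noindent{\it (i) SW data compression}: Terminal 1 sends the syndrome
of $\bX_1$. Terminal 2 thereby learns the coset $Z=\bV+\cC$.

\noindent{\it (ii) SK construction}: Call a coset {\it clean} if it
contains a light vector and no other vector of weight at most
$(\omega-\eta)n$. In every unclean coset $W$, fix a set $T_W$ of $M-1$
heavy vectors. Fix also a subcode $S$ of size $M$, and put
\begin{align*}
a(W)&=\Pr(\bV\in W\setminus T_W),\\
b&=\Pr(Z\mbox{ is clean and }\bV\mbox{ is light}).
\end{align*}

If $Z$ is unclean, terminal 2 announces $\by=\bX_2$ and takes the
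label $\bo$.

If $Z$ is clean, with light vector $\bv$, let
$\hat\bx=\bX_2\oplus\bv$. For each unclean $W$ and each $\bt\in T_W$,
with probability $a(W)/b$ terminal 2 announces $\by=\hat\bx\oplus\bt$
and takes the label $\bt$. With the remaining probability it announces
the set $\hat\bx+S$ and takes the label $\hat\bx$.

If a vector $\by$ is announced, the coset $W=(\bX_1\oplus\by)+\cC$ is
public, and the set of labels is $T_W\cup\{\bo\}$. Terminal 1 takes
$\bX_1\oplus\by$ if this lies in $T_W$, and $\bo$ otherwise. If a set
is announced, it is the set of labels, and terminal 1 takes $\bX_1$.
Finally, Lemma 2 is applied.

\noindent{\it (iii) SK criteria}: For small $R$ this gives a perfect
SK, with the following exponent as $\eta\downarrow0$.

{\bf Theorem 2}: For every $0<p<\frac12$,
\[
E(0)\ge\sup_{p<\omega<1/2}\min\{\lambda(\omega-p),\,D(1-\omega)\}
>E_{sp}.
\]

{\it Remark}: The test for a clean coset is erasure decoding in the
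manner of Forney \cite{For68}. What the construction adds is that
terminal 1 learns of an erasure while the eavesdropper does not.

\medskip
\noindent{\bf CONSTRUCTION 2:} {\it Let $p+h_b(p)<1$. Choose $\omega$
and $\eta>0$ with $p+\eta<\omega<\frac12$ and
\begin{equation}\label{budget}
1-h_b(\omega)>p+\eta+\eta^2 ,
\end{equation}
and let $R<\eta^2$. The terminals seek a strong SK.}

{\bf Lemma 4}: Suppose that (\ref{budget}) holds, $R<\eta^2$ and $n$
is large. For every light $\bv$ there is a subcode $S_\bv$ of size $M$
whose nonzero words vanish on the support of $\bv$ and have weight at
least $n(\pb/2-2\eta)$.

\noindent{\it (i) SW data compression}: As in Construction 1.

\noindent{\it (ii) SK construction}: Let $\bv$ be a minimum-weight
leader of $Z$. If $\bv$ is light, terminal 2 takes the label
$\bX_2\oplus\bv$, and announces $\bv$ and the set of labels
$(\bX_2\oplus\bv)+S_\bv$. Terminal 1 says whether $\bX_1$ is in this
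set, and if so takes the label $\bX_1$. If $\bv$ is not light,
terminal 2 says so. In that case, and also after a ``no'' from
terminal 1, both keys are set to $1$.

\noindent{\it (iii) SK criteria}: As $\eta\downarrow0$, the exponent
meets the converse.

{\bf Theorem 3}: If $0<p<\frac12$ and $p+h_b(p)<1$, in particular if
$0<p\le0.227$, then $E_s(0)=\lambda\pb/2$.

\medskip
\noindent{\bf CONSTRUCTION 3:} {\it Let $p\le\frac1{50}$,
$\omega=\frac13$, $0<\eta\le0.01$ and $R<\eta^2$. The terminals seek a
perfect SK.}

Conditions (\ref{heavy}) and (\ref{budget}) hold for these values, and
each coset of $\cC$ has at most one light vector. We must remove the
public failures of Construction 2 without lowering its exponent. This
is done in two stages, first for moderately atypical noise and then
for everything that remains.

Let $w=\lfloor pn\rfloor$. Call $\bu$ {\it moderate} if
$|\bu|\le n/3$ and $\bu+\cC$ contains no light vector. Write
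$\bv\prec\bu$ if $|\bv|=w$ and the support of $\bv$ lies in that of
$\bu$.

{\bf Lemma 5}: With these parameters and $n$ large, let $\bu$ be
moderate, $\delta=|\bu|/n$ and $\bv\prec\bu$. There is a set
$T_{\bu\bv}$ of $M-1$ nonzero words of $\cC_{\bu+\cC}$ such that, for
all $\bc\in T_{\bu\bv}$ and all $\bc'\ne\bc$ in
$T_{\bu\bv}\cup\{\bo\}$,
\begin{align}
D(\delta)+\tfrac\lambda n\big(|\bu\oplus\bc|-|\bu|\big)
&\ge\lambda\tfrac\pb2-o(1),\label{T1}\\
D(\delta)+\tfrac\lambda n\big(|\bv\oplus\bc\oplus\bc'|-|\bv|\big)
&\ge\lambda(\tfrac\pb2-2\eta)-o(1),\label{T2}
\end{align}
uniformly in $\bu,\bv,\bc,\bc'$.

\noindent{\it (i) SW data compression}: Terminal 1 sends its syndrome
under $\cC$. Terminal 2 learns $Z=\bV+\cC$, selects one of the four
modes below, and names a subcode $\cC'$. Terminal 1 sends its syndrome
under $\cC'$, and terminal 2 learns $Z'=\bV+\cC'$. (Letting the
receiver name a function that separates its candidates is an idea of
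Orlitsky \cite{Orl90}.)

\noindent{\it (ii) SK construction}: Terminal 2 next proposes a set of
labels, as follows.

{\it Mode 1} is used if $Z$ contains a light vector $\bv$, unless
Mode 3 or 4 is drawn. Here $\cC'=\cC$. Terminal 2 takes the label
$\bX_2\oplus\bv$, and announces $\bv$ and the set
$(\bX_2\oplus\bv)+S_\bv$.

{\it Mode 2} is used if $Z$ contains no light vector. Here
$\cC'=\cC_Z$. Suppose $Z'$ contains a vector $\bu$ of weight at most
$n/3$; it is unique and moderate. Terminal 2 draws $\bv\prec\bu$
uniformly, takes the label $\bx=\bX_2\oplus\bu$, and announces
$(\bu,\bv,\bx)$. Such a triple stands for the set
$\bx+(T_{\bu\bv}\cup\{\bo\})$. If there is no such $\bu$, terminal 2
proposes the empty set.

{\it Mode 3} imitates Mode 2, and is available if $Z$ contains a
vector $\bv$ of weight $w$. Each pair $(\bu,\bc)$ with $\bu$ moderate,
$\bv\prec\bu$ and $\bc\in T_{\bu\bv}$ is drawn with probability
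\begin{equation}\label{cover}
\binom{|\bu|}{w}^{-1}\frac{P(\bu)}{P(\bv)}.
\end{equation}
Here $\cC'=\cC_{\bu+\cC}$. If $\bv\in Z'$, terminal 2 takes the label
$\bX_2\oplus\bv$ and announces $(\bu,\bv,\bX_2\oplus\bv\oplus\bc)$.
Otherwise it proposes the empty set.

Terminal 1 says whether $\bX_1$ lies in the proposed set. If it does,
terminal 1 takes the label $\bX_1$ and communication ends.

To treat a ``no,'' let the {\it record} $\rho$ consist of $Z$, $Z'$,
the mode and the draws just described. In Modes 1--3 the proposed set
is $\bX_2+O_\rho$, where $O_\rho\subset Z'$ is determined by $\rho$
and has at most $M$ elements. Fix a set $T_\rho$ of $M-1$ heavy
vectors in $Z'\setminus O_\rho$. After a ``no,'' terminal 2 announces
$(\rho,\by)$ with $\by=\bX_2$, and takes the label $\bo$. The set of
labels is now $T_\rho\cup\{\bo\}$. Terminal 1 takes $\bX_1\oplus\by$
if this lies in $T_\rho$, and $\bo$ otherwise.

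{\it Mode 4} imitates these runs, and is available if $Z=\cC$. For a
record $\rho$ of Modes 1--3, let
\[
a(\rho)=\Pr(\mbox{the record is }\rho,\ \bV\notin O_\rho\cup T_\rho).
\]
Each pair $(\rho,\bt)$ with $\bt\in T_\rho$ is drawn with probability
$a(\rho)/\pb^{\,n}$. Terminal 2 takes the label $\bt$, and sends the
messages of a run with record $\rho$ and observation
$\by=\bX_2\oplus\bt$. If the replies do not fit that run, it continues
arbitrarily. Finally, Lemma 2 is applied.

\noindent{\it (iii) SK criteria}: We shall show that the probabilities
above are well defined, that the SK is perfect, and that
\begin{equation}\label{final}
\Pr(K_1\ne K_2)\le M^2\,2^{-n\lambda(\pb/2-2\eta)+o(n)}.
\end{equation}
Together with Theorem 1, this gives our main result.

{\bf Theorem 4}: For $0<p\le\frac1{50}$,
\[
E(0)=\frac{1-p}2\log\frac{1-p}p .
\]

\section{Proofs}

{\bf Proof of Theorem 1}: It suffices to consider subsequences on
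which $\varepsilon=\Pr(K_1\ne K_2)\to0$. Let
$g=\sum_f\max_i\Pr(\bF=f,K_1=i)$. Fano's inequality gives
$H(K_1|\bF)\le1+(1-g)\log M$, so $g\to0$.

Fix $\eta>0$. Let ${\cal E}$ be the event that $K_1=K_2$ and
$\big||\bV|-pn\big|\le\eta n$. Put $m_{fi}=\Pr({\cal E},\bF=f,K_1=i)$
and $m_f=\sum_im_{fi}$, and ignore transcripts with $m_f=0$. Then
$\sqrt{m_{fi}m_{fj}}\ge m_{fi}m_{fj}/m_f$, and
\[
\sigma:=\sum_f\sum_{i\ne j}\frac{m_{fi}m_{fj}}{m_f}
\ge\Pr({\cal E})-g\longrightarrow1 .
\]

{\it First bound.} Draw $f$ from the law of $\bF$ given ${\cal E}$.
Then draw $(\bX,\bY,K)$ and $(\bX',\bY',K')$ independently from the
law of $(\bX_1,\bX_2,K_1)$ given ${\cal E}$ and $\bF=f$. Thus
$K\ne K'$ with probability $\sigma/\Pr({\cal E})\ge\sigma$. Let $L$ be
the number of positions at which $(\bX,\bY,\bX',\bY')$ reads $0011$ or
$1100$. Checking one position at a time,
\[
|\bX\oplus\bY'|+|\bX'\oplus\bY|\le|\bX\oplus\bY|+|\bX'\oplus\bY'|+2L.
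\]

Write $\mu_{fij}=\Pr(\bF=f,K_1=i,K_2=j)$. Expand
$\mu_{fij}\mu_{fji}$ by (\ref{rect}), exchange the two strings of
terminal 2, and keep only the terms in which both resulting pairs
satisfy the distance condition of ${\cal E}$. (For exchanges of this
kind in SK agreement, see \cite{GGK}.) This gives
\[
\mu_{fij}\,\mu_{fji}\ge m_{fi}m_{fj}\,
{\mathbb E}\big[2^{-2\lambda L}\mid f,K=i,K'=j\big].
\]
By the arithmetic-geometric mean inequality and two uses of Jensen's
inequality,
\begin{align*}
\varepsilon&\ge\sum_f\sum_{i\ne j}\sqrt{\mu_{fij}\mu_{fji}}\\
&\ge\sum_f\sum_{i\ne j}\frac{m_{fi}m_{fj}}{m_f}\,
{\mathbb E}\big[2^{-\lambda L}\mid f,K=i,K'=j\big]\\
&=\sigma\,{\mathbb E}\big[2^{-\lambda L}\mid K\ne K'\big]
\ \ge\ \sigma\,2^{-\lambda{\mathbb E}[L]/\sigma}.
\end{align*}

It remains to average as in Plotkin's bound. Let $\pi_s$ be the law of
the $s$th coordinates of $(\bX,\bY)$ given $f$. Since
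$2\pi_s(00)\pi_s(11)\le\frac12[\pi_s(00)+\pi_s(11)]$,
\[
{\mathbb E}[L]\le\tfrac12\big(n-{\mathbb E}|\bX\oplus\bY|\big)
\le\tfrac n2(\pb+\eta).
\]
Letting $n\to\infty$ and then $\eta\to0$ gives the bound
$\lambda\pb/2$.

{\it Second bound.} We compare with a product distribution, as in
\cite{TyaWat15}. Let $Q$ denote probability when the same protocol is
run on independent uniform strings. The likelihood ratio of the true
source to this one is $(2\pb)^n2^{-\lambda|\bV|}$. On ${\cal E}$ it is
at most $2^{n\kappa}$, where
\[
\kappa=\log(2\pb)-\lambda(p-\eta)=1-h_b(p)+\lambda\eta .
\]
By (\ref{rect}), $Q(\bF=f,K_1=i,K_2=j)$ has the form
$\alpha_{fi}\beta_{fj}$, and
$\alpha_{fi}\beta_{fi}\ge2^{-n\kappa}m_{fi}$. Hence
\[
Q(K_1\ne K_2)\ge\sum_f\sum_{i\ne j}
\sqrt{\alpha_{fi}\beta_{fi}\alpha_{fj}\beta_{fj}}
\ge\sigma2^{-n\kappa}.
\]
Fix $0<p'<p$, and take $\eta$ so small that $\kappa<1-h_b(p')$. Then
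$Q(|\bV|>(1-p')n)\le2^{-n[1-h_b(p')]}$ is negligible in comparison.
For large $n$, therefore,
\[
\varepsilon\ge(2\pb)^n2^{-\lambda(1-p')n}\cdot\tfrac12\,2^{-n\kappa}
=\tfrac12\,2^{-n\lambda(1-p-p'+\eta)}.
\]
Let $\eta\to0$ and $p'\to p$. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma 2}: Both $\Pr(\bF=f,K_1=i)$ and $\Pr(\bF=f)/M$ are
at least $\Pr(\cG,\bF=f)/M$. The total variation distance between
these two distributions is thus at most $\Pr(\cG^c)$. Given $\bF=f$,
terminal 1 replaces $K_1$ by a uniform random variable maximally
coupled to it. This changes $K_1$ with probability at most
$\Pr(\cG^c)$. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma 3}: Put $t=\lceil n^{4/5}\rceil$,
$r=\lceil\sqrt n\,\rceil$ and $k=\lfloor n[1-h_b(\omega)]\rfloor-t$.
Let $\cC$ be the image of a uniformly random linear map
$G:\{0,1\}^k\to\{0,1\}^n$, which is injective with probability tending
to $1$. As in \cite{ZyaPin81}, we use that linearly independent
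messages have independent uniform images.

(a) The expected number of nonzero messages with an image of weight
$j$ is at most $2^{-t-nh_b(\omega)}\binom nj$. By Markov's inequality,
(a) fails with probability at most $n2^{-t}$.

(b) Fix $\bz$. The probability that some $r$ linearly independent
messages $m$ all satisfy $|\bz\oplus Gm|\le\omega n$ is at most
$2^{-tr}$. Since $2^{n-tr}\to0$, we may assume that for every $\bz$
these messages span a space of dimension less than $r$. For each coset
$Z$, fix $\bz\in Z$ and let $\cC_Z$ be the image of a complement of
that space.

(c) Fix a shell $A$ and a space $U$ of messages of codimension less
than $r$. Let $U_j$ be the span of the first $j$ vectors of a fixed
basis of $U$, and put
\[
i=\min\big\{\dim U,\ \max\{0,\lfloor n-\log|A|\rfloor-t\}\big\}.
\]
For each $\bz$, the probability that some $t$ linearly independent
messages of $U_i$ are mapped into $\bz+A$ is at most $2^{-t^2}$.
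Outside these events, every coset of $GU_i$ has at most $2^t$ points
in $A$. A coset of $GU$ is a union of $2^{\dim U-i}$ such cosets, and
this proves the upper bound.

If $i+t>\dim U$, then $N\le2^{o(n)}$ and the lower bound is vacuous.
Otherwise $B=A+GU_i$ has at least $|A|2^{i-t}\ge2^{n-2t-1}$ points.
The bounded differences inequality \cite{McD89} says that a function
which is $1$-Lipschitz in Hamming distance, evaluated at a uniform
vector, exceeds its mean by $s$ with probability at most
$e^{-2s^2/n}$. Apply it to the distance from $B$ and to its negative.
It shows that the set $B^*$ of points within distance
$\ell=2\sqrt{nt}$ of $B$ has density at least $1-2^{-t}$.

The images ${\bf g}_1,\dots,{\bf g}_t$ of the next $t$ basis vectors
are independent of $B^*$. For each $\bz$, the probability that no
$\bz\oplus{\bf g}_j$ lies in $B^*$ is thus at most $2^{-t^2}$. Outside
these events, every coset of $GU_{i+t}$ has a point within distance
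$\ell$ of $A$. A coset of $GU$ contains
$2^{\dim U-i-t}\ge2^{-o(n)}N$ such cosets, which proves the lower
bound.

There are at most $2^{nr+O(n)}$ choices of $(U,A,\bz)$, and
$nr=o(t^2)$. A union bound completes the proof. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem 2}: Apply (\ref{avg}) with
$\phi(\bc)=\Pr(|\bV\oplus\bc|\le(\omega-\eta)n)$. It gives
\[
1-b\le2^{-nD(p+\eta)}+2^{-n[h_b(\omega)-h_b(\omega-\eta)]},
\]
which is exponentially small. Also $\sum_Wa(W)\le1-b$. So, for $R$
small and $n$ large, (\ref{heavy}) holds and the probabilities used by
terminal 2 sum to at most $M(1-b)/b<1$.

Let $\cG$ be the event that either $Z$ is clean and $\bV$ is light, or
$Z$ is unclean and $\bV\notin T_Z$. On $\cG$ the labels agree.
Consider a transcript that announces $\by$, with public coset $W$.
Jointly with $\cG$, it occurs with the label $\bo$ with probability
$2^{-n}a(W)$. It occurs with each label $\bt\in T_W$ with probability
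$2^{-n}b\cdot a(W)/b$, which is the same. For a transcript that
announces a coset of $S$, the $M$ labels have equal probability
because $\bX_1$ is uniform and independent of $\bV$. Thus $\cG$ is
good.

If $\cG$ fails, then either $\bV$ is heavy, or $|\bV|>(\omega-\eta)n$
and $\bV\oplus\bc$ is light for some nonzero $\bc\in\cC$. By
(\ref{avg}),
\[
\Pr(\cG^c)\le2^{-nD(1-\omega-\eta)}
+2^{-n[D(\omega-\eta)+h_b(\omega)-h_b(p+\eta)]}.
\]
Lemma 2 and (\ref{div}) give the first inequality of the theorem as
$\eta\to0$. For the second, $D(1-\omega)>E_{sp}$ for all
$\omega<\frac12$, while
$\lambda(\omega-p)\to E_{sp}+1-h_b(p)$ as $\omega\to\frac12$.
\hfill$\blacksquare$

\medskip
{\bf Proof of Lemma 4}: The codewords vanishing on the support of
$\bv$ form a subcode of size at least $2^{-o(n)}N_0$, where
$N_0=2^{n[1-h_b(\omega)]-|\bv|}\ge2^{n\eta^2}$. Call a vector bad if
it vanishes on that support and has weight below $n(\pb/2-2\eta)$. By
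Hoeffding's inequality there are at most $2^{n-|\bv|-n\eta^2}$ bad
vectors, and they form at most $n+1$ shells. By Lemma 3(c), at most
$N_02^{-n\eta^2+o(n)}$ of them are codewords. A uniformly random
subspace of size $M$ of the subcode thus contains on average at most
$M2^{-n\eta^2+o(n)}<1$ nonzero bad words. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem 3}: The keys differ only if
$\bV=\bv\oplus\bc$ for a light coset leader $\bv$ and a nonzero
$\bc\in S_\bv$. The supports of $\bv$ and $\bc$ are disjoint, so
$P(\bv\oplus\bc)=P(\bv)2^{-\lambda|\bc|}$. Hence
\begin{equation}\label{plain}
\Pr(K_1\ne K_2)\le M2^{-n\lambda(\pb/2-2\eta)}.
\end{equation}
The event $\cG$ that $\bV$ is a light coset leader is good. By
(\ref{avg}),
\[
\Pr(\cG^c)\le2^{-nD(p+\eta)}+2^{-n[h_b(\omega)-h_b(p+\eta)]}.
\]
Conditioning on whether $\cG$ occurs gives
$H(K_1|\bF)\ge\Pr(\cG)\log M$, so the SK is strong. Let $\eta\to0$ in
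(\ref{plain}) and use Theorem 1. \hfill$\blacksquare$

\medskip
{\bf Proof of Lemma 5}: We take words that vanish, nearly, on the
support of $\bv$, and are biased away from $\bu$ elsewhere. The bias
is
\[
\beta=\frac{h_b(\delta)-h_b(p)}{\pb\lambda},
\qquad p<\delta\le\tfrac13 .
\]
We first establish the two estimates
\begin{equation}\label{num}
2\lambda\pb\beta^2\le D(\delta),\qquad
\pb\,h_b(\tfrac12+\beta)\ge h_b(\tfrac13)+0.003 .
\end{equation}

Write $p=\sin^2\theta_0$ and $\delta=\sin^2\theta$, with angles in
$(0,\pi/4)$. By Jensen's inequality,
\[
D(\delta)\ge-2\log\cos(\theta-\theta_0)\ge(\theta-\theta_0)^2\log e .
\]
The derivative of $h_b(\sin^2\theta)$ is $(2y/\cosh y)\log e$, where
$y=\ln\cot\theta$. Since $\cosh y\ge\frac32y$, it is at most
$\frac43\log e$. Therefore
\[
[h_b(\delta)-h_b(p)]^2\le\tfrac{16}9(\log e)D(\delta)
\le2.57\,D(\delta).
\]
As $\pb\lambda\ge0.98\log49>5.5$, the first estimate follows.

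Next, $h_b(p)+\pb\lambda/7$ has derivative
$(6\lambda-p^{-1}\log e)/7<0$ on $(0,\frac1{50}]$. Its value at
$\frac1{50}$ exceeds $0.927$, whereas $h_b(\frac13)<0.9183$. Hence
$\beta\le\frac17$, and
$\pb\,h_b(\frac12+\beta)\ge0.98\,h_b(\frac9{14})>0.9214$. This is the
second estimate.

Let $A$ be the shell of vectors that vanish on the support of $\bv$,
have $\lfloor(\frac12-\beta)(|\bu|-w)\rfloor$ ones on the rest of the
support of $\bu$, and have $\lfloor(\frac12+\beta)(n-|\bu|)\rfloor$
ones elsewhere. By (\ref{num}),
$N=2^{-nh_b(1/3)}|A|\ge2^{0.002n}$ for large $n$. By Lemma 3(c), the
set $\Gamma$ of words of $\cC_{\bu+\cC}$ within distance $\ell$ of $A$
has at least $2^{-o(n)}N$ elements. Every $\bc\in\Gamma$ has at most
$\ell$ ones on the support of $\bv$, and
\begin{align}
|\bu\oplus\bc|&\ge n\big[p+\pb(\tfrac12+\beta)\big]-o(n),\label{w1}\\
|\bc|&\ge n\pb/2-o(n).\label{w2}
\end{align}

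Put $d=\pb(\frac12-2\beta^2)$, and fix $\ba\in A$. Draw $\ba'$ with
independent coordinates, equal to $1$ with probabilities $0$,
$\frac12-\beta$ and $\frac12+\beta$ on the three parts above. This law
is constant on $A$ and gives it probability $2^{-o(n)}$. Under it,
$|\ba\oplus\ba'|$ has mean $nd+O(1)$. By Hoeffding's inequality, at
most $2^{-n\eta^2+o(n)}|A|$ points of $A$ lie within distance
$n(d-\eta)$ of $\ba$.

Consequently, for $\bc\in\Gamma$, at most $2^{-n\eta^2+o(n)}|A|$
vectors are both within $\ell$ of $A$ and within $n(d-2\eta)$ of
$\bc$. They form polynomially many shells relative to $\bu,\bv,\bc$.
By Lemma 3(c), and since $\eta^2<0.002$, at most $2^{-n\eta^2+o(n)}N$
of them lie in $\Gamma$. Greedy selection thus yields
$2^{n\eta^2-o(n)}\ge M$ words of $\Gamma$ at mutual distances
exceeding $n(d-2\eta)$. Let $T_{\bu\bv}$ consist of $M-1$ of them.

Now (\ref{T1}) follows from (\ref{w1}), (\ref{div}) and the definition
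of $\beta$. For $\bc'=\bo$, (\ref{T2}) follows from (\ref{w2}). For
$\bc'\ne\bo$, we have
$|\bv\oplus\bc\oplus\bc'|-|\bv|\ge n(d-2\eta)-4\ell$, and (\ref{num})
gives $D(\delta)+\lambda d\ge\lambda\pb/2$. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem 4}: We shall use that
$\lambda\ge\log49>6h_b(\frac13)$. Also, by Lemma 3(a) and (\ref{div}),
\begin{equation}\label{enum}
\begin{split}
\sum_{\bc\in\cC\setminus\{\bo\}}2^{-\lambda|\bc|}
&\le2^{-nh_b(1/3)}\,\pb^{\,-n}\Pr(|\bV|>n/3)\\
&\le2^{-n\lambda/3}.
\end{split}
\end{equation}

{\it The modes are well defined.} Fix $\bv$ of weight $w$. Since
$\binom nj\binom jw=\binom nw\binom{n-w}{j-w}$, the probabilities
(\ref{cover}) sum to at most
\[
M\,\frac{\Pr(|\bV|>(p+\eta)n)}{\Pr(|\bV|=w)}.
\]
This tends to $0$, because the denominator is $2^{-o(n)}$ and
$R<\eta^2<D(p+\eta)$.

In Modes 1--3, terminal 1 answers ``yes'' whenever $\bV$ is light or
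moderate. So a ``no'' requires that $|\bV|>n/3$, or that
$\bV=\bv\oplus\bc$ with $\bv$ light and $\bc\in\cC$ nonzero. We have
$P(\bv\oplus\bc)\le P(\bv)2^{-\lambda(|\bc|-2|\bv|)}$. By (\ref{enum})
and (\ref{div}),
\begin{equation}\label{abort}
\begin{split}
\sum_\rho a(\rho)&\le2^{-nD(1/3)}+2^{-n\lambda(1/3-2p-2\eta)}\\
&\le2\cdot2^{-n\lambda/6}.
\end{split}
\end{equation}

Let $\tau$ be the probability of Mode 4 given $Z=\cC$. The numbers
$a(\rho)$ depend on the choice of Mode 4 only through a factor
$1-\tau$ in the records with $Z=\cC$, and (\ref{abort}) holds for
every $\tau$. The construction requires
\[
\tau=(M-1)\,\pb^{\,-n}\sum_\rho a(\rho).
\]
Since $R-\log\pb<\lambda/6$, the right side is a continuous map of
$[0,1]$ into itself for large $n$. We take $\tau$ to be a fixed point.

{\it A good event.} Let $\cG$ be the union of the following events:

$\bullet$ Mode 1, 2 or 3 is used, the answer is ``yes,'' and the label
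of terminal 2 is $\bX_1$;

$\bullet$ Mode 1, 2 or 3 is used, the answer is ``no,'' and
$\bV\notin T_\rho$;

$\bullet$ Mode 4 is used and $\bV=\bo$.

In the last case $\bX_1\oplus\by=\bt$, which lies in
$Z'\setminus O_\rho$ for the imitated record $\rho$. Both syndromes
therefore fit that record, and the answer is ``no.'' The labels agree
in all three cases. We now compute, jointly with $\cG$, the
probability of each transcript and label.

For an accepted proposal of Mode 1 with vector $\bv$, each label has
probability $2^{-n}P(\bv)\Pr(\mbox{Mode 1}\mid\bV=\bv)$.

Consider an accepted proposal $(\bu,\bv,\bx)$. The label $\bx$ arises
in Mode 2, from $\bX_1=\bx$ and $\bV=\bu$, with probability
$2^{-n}P(\bu)/\binom{|\bu|}w$. For $\bc\in T_{\bu\bv}$, the label
$\bx\oplus\bc$ arises in Mode 3, from $\bX_1=\bx\oplus\bc$ and
$\bV=\bv$. By (\ref{cover}) it has the same probability. The named
subcode and both syndromes are the same in these $M$ cases, because
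$T_{\bu\bv}\subset\cC_{\bu+\cC}$.

A transcript with the answer ``no'' is determined on $\cG$ by its last
message $(\rho,\by)$. Recall that $\bX_2$ is uniform and independent
of $\bV$ and of the draws. So the label $\bo$ has probability
$2^{-n}a(\rho)$. Each label $\bt\in T_\rho$ arises in Mode 4 with
probability $2^{-n}\pb^{\,n}\cdot a(\rho)/\pb^{\,n}$, which is the
same. Hence $\cG$ is good.

{\it The probability of $\cG^c$.} There are three ways for $\cG$ to
fail.

First, the answer in Modes 1--3 may be ``no'' with $\bV\in T_\rho$.
Then $\bV$ is heavy, which has probability at most
$2^{-nD(2/3-\eta)}$. By (\ref{div}) and
$h_b(\frac13+\eta)\le h_b(\frac13)+\eta$, we have
$D(\frac23-\eta)\ge\lambda(\frac12-2\eta)$.

Second, Mode 4 may be used with $\bV\in\cC\setminus\{\bo\}$. By
(\ref{enum}) and (\ref{abort}), this has probability at most
\[
\tau\,\pb^{\,n}2^{-n\lambda/3}\le2M2^{-n\lambda/2}.
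\]

Third, the answer in Modes 1--3 may be ``yes'' while $\bX_1$ differs
from the label of terminal 2. Mode 1 contributes at most the right
side of (\ref{plain}).

In Mode 2 this event requires $\bV=\bu\oplus\bc$ for some
$\bc\in T_{\bu\bv}$. The vectors $\bu$ of weight $\delta n$ have total
probability at most $2^{-nD(\delta)}$. By (\ref{T1}), their
contribution is at most
\begin{multline*}
\sum_{|\bu|=\delta n}\ \sum_{\bv\prec\bu}\frac{P(\bu)}{\binom{|\bu|}w}
\sum_{\bc}2^{-\lambda(|\bu\oplus\bc|-|\bu|)}\\
\le M2^{-n\lambda\pb/2+o(n)},
\end{multline*}
where $\bu$ ranges over moderate vectors.

In Mode 3, with draw $(\bu,\bc)$, it requires
$\bV=\bv\oplus\bc\oplus\bc'$ for some $\bc'\ne\bc$ in
$T_{\bu\bv}\cup\{\bo\}$. By (\ref{cover}) and (\ref{T2}), the draws
with $|\bu|=\delta n$ contribute at most
\begin{multline*}
\sum_{|\bu|=\delta n}\ \sum_{\bv\prec\bu}\frac{P(\bu)}{\binom{|\bu|}w}
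\sum_{\bc,\bc'}2^{-\lambda(|\bv\oplus\bc\oplus\bc'|-|\bv|)}\\
\le M^22^{-n\lambda(\pb/2-2\eta)+o(n)}.
\end{multline*}

There are at most $n$ values of $\delta$. Adding these bounds and
applying Lemma 2, we obtain a perfect SK satisfying (\ref{final}).
Thus $E(R)\ge\lambda(\pb/2-2\eta)-2R$ whenever $0<\eta\le0.01$ and
$R<\eta^2$. Letting $\eta\to0$ gives $E(0)\ge\lambda\pb/2$, and
Theorem 1 gives the reverse inequality. \hfill$\blacksquare$

\end{document}
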